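\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\Est}{\textnormal{\textsc{Estimate}}}

\title{Joint-Support Regret Rates for Profit\\ Maximization in Multilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary repeatedly posts prices to $d$ agents with correlated valuations and learns only whether all of them accept. Bacchiocchi, Castiglioni, Lunghi and Marchesi proved a regret bound of $O(\sqrt{K^dT}\log T)$ when each agent has at most $K$ unknown values. We improve this bound for every fixed $d\ge2$. If the joint distribution has $N$ support points, so that $K\le N\le K^d$, our algorithm has regret $\tO(\sqrt{K^{d-2}NT})$. Together with a new lower bound, this shows that the minimax regret for $N$ unknown valuation profiles is $\widetilde\Theta(\sqrt{N^{d-1}T})$ when $N^{d-1}\le T^{1/3}$. In bilateral trade it is $\widetilde\Theta(\min\{\sqrt{NT},T^{2/3}\})$. The same algorithm retains the earlier guarantee, and beats it by a polynomial factor whenever $K^d$ is polynomially larger than $\min\{N,T^{1/3}\}$. It does not need to know $K$ or $N$.
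\end{abstract}

\section{Introduction}

We consider an intermediary who must learn profitable prices for a transaction involving $d$ agents. In each of $T$ rounds, a profile of valuations is drawn from a fixed unknown distribution, and the intermediary quotes one price to every buyer and every seller. The transaction goes through if all quotes are accepted, and the intermediary then keeps the margin. Its only feedback is whether the transaction went through. Performance is measured by the regret against the best fixed vector of prices. One buyer alone gives the posted-price problem of \citet{KL03}, and one buyer with one seller gives bilateral trade.

For arbitrary distributions, the optimal regret in bilateral trade was recently shown to be $\widetilde\Theta(T^{2/3})$ \citep{BDFL26,CLM26c}. For $d\ge3$, the best published bound is $\tO(T^{3/4})$ \citep{CLM26a}. Finite supports allow faster learning. \citet{BCLM26} obtain regret $O(\sqrt{K^dT}\log T)$ when every agent has at most $K$ possible values, whose locations are unknown. They also prove a lower bound of $\Omega(\min\{\sqrt{K^dT},T^{2/3}\})$.

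These two bounds meet under two conditions. The grid of $K^d$ possible profiles must have at most about $T^{1/3}$ points, and the hard distributions put mass on essentially all of them. In this paper we ask what happens when either condition fails. The second one often fails under correlation. If a hidden market state with $N$ possible values determines all valuations, then only $N$ profiles occur, although the grid may have $N^d$ points.

We show that $\sqrt{K^dT}$ can be improved polynomially in both cases, and we identify the optimal dependence on $N$. The starting observation is that a box containing no profile gives a linear relation among the trade probabilities at its corners. Many of these probabilities can therefore be inferred without being sampled. The difficulty is that the empty boxes are unknown, and the learner can afford to test them accurately only at prices that are nearly optimal.

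\subsection{Our Contributions}

We work in the model of \citet{BCLM26}, where the action $x\in[0,1]^d$ earns $(\beta-\langle\alpha,x\rangle)\1\{V\preceq x\}$. Let $K$ be the largest marginal support size of $V$, let $N$ be its joint support size, and set $c=1/(d\,2^{d-1})$. For fixed $d\ge2$, a single algorithm has regret $O(\sqrt{K^dT}\log T)$ and, at the same time,
\[
\tO\left(\min\left\{\sqrt{K^{d-2}NT},\quad K^{(d-2)/3}\,T^{2/3},\quad
\sqrt{K^dT}\left(\frac{\min\{N,T^{1/3}\}}{K^d}\right)^{c/2}\right\}\right).
\]
This is Theorem~\ref{thm:main}. Table~\ref{tab:rates} compares its consequences with earlier bounds. For example, with $N=T^{1/6}$ profiles, the regret bound drops from $T^{2/3}$ to $T^{7/12}$ for two agents and from $T^{3/4}$ to $T^{2/3}$ for three. Both new rates are optimal.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
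Assumption & Range & Best earlier bound & This paper\\
\midrule
$N$ profiles & $d=2$ & $\min\{N\sqrt T,T^{2/3}\}$ & $\min\{\sqrt{NT},T^{2/3}\}$ (optimal)\\
$N$ profiles & $d\ge3$, $N^{d-1}\le T^{1/3}$ & $\sqrt{N^dT}$ & $\sqrt{N^{d-1}T}$ (optimal)\\
$K$ values each & $d=3$, $T^{1/7}\le K\le T^{1/4}$ & $\min\{\sqrt{K^3T},T^{3/4}\}$ & $K^{1/3}T^{2/3}$\\
$K$ values each & $d\ge3$, $T^{1/3}\le K^d\le T^{1/2}$ & $\sqrt{K^dT}$ & $\sqrt{K^dT}\,(T^{1/3}/K^d)^{c/2}$\\
\bottomrule
\end{tabular}
\caption{Regret bounds, with logarithmic factors omitted.}
\label{tab:rates}
\end{table}

\paragraph{Few Changes of the Best Price}
Fix all prices but two. As the offer to the first agent becomes more generous, a less generous offer to the second can only gain in comparison with a more generous one, except when a profile is crossed. It follows that the best second prices, within all dyadic ranges together, change only $\tO(N)$ times. We use this to estimate all nearly optimal points of a $K\times K$ plane from $\tO(N)$ nearly optimal points. This gives the first two terms of the bound.

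\paragraph{Inference Inside Light Boxes}
Any set of grid points in a cube of side $s$ has a subset of size $\tO(s^{d(1-c)})$ with the following property. Sampling the subset either determines the trade probability on the whole set approximately, or proves that the cube carries substantial mass. Few disjoint cubes can do so, and this gives the third term.

\paragraph{Certified Grids}
Both estimators need a product grid, and the supports are unknown. We refine the grid in one coordinate only after certifying that an interval in that coordinate carries mass. Optimality forces enough mass just below each coordinate of the best action for these tests to succeed there.

\paragraph{A Tight Lower Bound}
We prove that $N$ profiles force regret $\Omega(\min\{\sqrt{N^{d-1}T},T^{2/3}\})$ (Theorem~\ref{thm:lower}). If the profiles were known, the problem would be a linear bandit of dimension $N$ with at most $K^d+1$ arms, and regret $\tO(\sqrt{NT})$ would be attainable \citep[Chapter~22]{LS20}. Thus not knowing the profiles costs at most logarithmic factors with two agents, but a polynomial factor with three or more. For $d\ge3$ we do not determine the optimal rate for every pair $(K,N)$ or for unrestricted distributions, and we do not claim that the exponent $c$ is optimal.

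\subsection{Related Work}

Pricing with finitely many unknown valuations was introduced by \citet{CCP19}. The rate $\tO(\sqrt{KT})$ without instance-dependent terms is due to \citet{BCMG25} and \citet{LNOPZ25}. The extension to several agents by \citet{BCLM26} is the result that we improve. Gain from trade is a different objective, whose study in the online setting began with \citet{CCCFL21}.

The closest techniques come from bilateral trade with arbitrary distributions. \citet{CLM26b} obtained regret $\tO(T^{7/10})$ by estimating differences of trade probabilities. The $\tO(T^{2/3})$ algorithms of \citet{CLM26c} and \citet{BDFL26} both estimate a target set by sampling in a slightly larger set, through representative prices and binary search. Our planar estimator has the same design. In particular, the tree of representatives and the telescoping sum \eqref{eq:telescope} appear in \citet{BDFL26}, whose guarantee also covers oblivious adversaries. At accuracy $\eps$, both papers bound the number of changes of representative by a quantity that includes a term of order $1/\eps$, however small the support is. What is new here is a bound in terms of $N$, which comes from the one-sided inequality of Lemma~\ref{lem:exchange}. The case $d=2$ of our second term is their rate, and we claim no novelty for it.

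The proof of Lemma~\ref{lem:tournament} uses a kinetic tournament \citep{BGH99}. Its accounting resembles the folklore analysis of kinetic segment trees under range updates. Lemma~\ref{lem:skeleton} combines the box theorem of \citet{Erd64} with the inference-dimension argument of \citet{KLMZ17}. We prove the versions that we need.

\section{Preliminaries}

Fix $d\ge2$ and a horizon $T\ge3$. The learner knows $g(x)=\beta-\langle\alpha,x\rangle$, where $\alpha\in(0,1]^d$ and $|g|\le1$ on $[0,1]^d$. In round $t$ it plays $x_t\in[0,1]^d$ and sees $\1\{V_t\preceq x_t\}$. Here $\preceq$ is the coordinatewise order, and the $V_t$ are independent copies of a random vector $V\in[0,1]^d$ with unknown law. Write
\[
F(x)=\Pr(V\preceq x),\qquad \mu(x)=g(x)F(x),\qquad \Delta(x)=\mu^\star-\mu(x),\qquad
\Reg_T=\E\sum_{t=1}^T\Delta(x_t),
\]
where $\mu^\star=\sup_x\mu(x)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$. The notation $\tO(\cdot)$ also hides a power of $\log T$, with an exponent independent of $d$.

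If $\beta<0$, the origin is optimal, so we assume $\beta\ge0$. The function $\mu$ is nonnegative and upper semicontinuous on the compact set $\{g\ge0\}$, and nonpositive elsewhere. Hence it has a maximizer $x^\star$ with $g(x^\star)\ge0$.

Let $N$ be the size of the support of $V$, whose points we call \emph{profiles}. Let $K$ be the largest support size of a coordinate of $V$. Both may be infinite, and we read $K^0$ as $1$. For $\tau>0$ set
\[
K_\tau=\min\{K,1/\tau\},\qquad N_\tau=\min\{N,1/\tau\},
\]
so that $K_\tau\le N_\tau$. We will often use the following \emph{packing bound}. A family of disjoint sets, each containing $V$ with probability at least $\tau$, has at most $N_\tau$ members. For a single coordinate $V_i$, the same holds with $K_\tau$.

For the upper bound, we replace $x_i$ and $V_i$ by $\alpha_ix_i$ and $\alpha_iV_i$. The action set becomes $\prod_i[0,\alpha_i]$, and $g(x)=\beta-\sum_ix_i$. A \emph{grid} is a finite product $C=\prod_iC_i$ of actions. For a given grid we write
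\[
n=\max_i|C_i|,\qquad L=\lceil\log_2n\rceil+1.
\]

\paragraph{Multilateral Trade}
Suppose that $m$ of the $d$ agents are buyers. Replace each buyer's value $v$ and price $p$ by $1-v$ and $1-p$. All agents then accept exactly when $V\preceq x$, and the margin divided by $d$ is
\begin{equation}\label{eq:trade}
g(x)=\frac1d\Bigl(m-\sum_{i=1}^dx_i\Bigr),\qquad x\in[0,1]^d.
\end{equation}
The lower bound is stated in these coordinates.

\section{Why Are Separate Estimates Not Enough?}\label{sec:example}

The following example motivates our approach. Let $d=2$ and $g(x)=1-x_1-x_2$. Take an integer $M\ge2$ and $0<\rho\le1/(4M)$. Put mass $\rho/2$ on each of the points $(l\rho,0)$ and $(0,l\rho)$ for $1\le l\le M$, mass $1/2-M\rho$ on the origin, and mass $1/2$ on $(1,1)$. There are $2M+2$ profiles, and
\[
\mu(l_1\rho,l_2\rho)=\tfrac12\bigl[(1-M\rho)^2-\rho^2(l_1+l_2-M)^2\bigr],\qquad l_1,l_2\in\{0,\dots,M\}.
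\]
A constant fraction of these points have gap of order $(M\rho)^2$. Choose $\rho$ so that this gap is about $M/\sqrt T$. A method that keeps a separate estimate for each point then faces about $M^2$ arms with the least favorable gap, and its regret bound is of order $M\sqrt T$.

On these points, however, $F$ is a function of $l_1$ plus a function of $l_2$, so $2M+1$ values determine it. To reach $\sqrt{MT}$, we must discover and verify relations of this kind while playing only actions with small gap.

\section{Near-Optimal Actions and the Joint Support}\label{sec:structure}

This section states the structural facts behind the two estimators. The lemmas here and in Section~\ref{sec:guarantees} are proved in Appendix~\ref{app:proofs}.

A \emph{plane} of a grid $C$ is obtained by fixing coordinates $3,\dots,d$. Within a plane we write $F(a,b)$ and $\mu(a,b)$, and we call $a\in C_1$ a \emph{column} and $b\in C_2$ a \emph{row}. As the column increases, a higher row can gain on a lower one only through the mass between them.

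\begin{lemma}\label{lem:exchange}
In every plane, for all $a<a'$ and $b<b'$,
\[
\bigl[\mu(a',b')-\mu(a',b)\bigr]-\bigl[\mu(a,b')-\mu(a,b)\bigr]\le\Pr\bigl(a<V_1\le a',\ b<V_2\le b'\bigr).
\]
\end{lemma}

Arrange the rows in a balanced binary tree with at most $L$ levels. The root is $C_2$ and the leaves are single rows. Each internal node $J$ is divided into a lower half $J^-$ and an upper half $J^+$. For a map defined on a set of columns, a \emph{change} is a pair of consecutive columns of that set with different values. Restricting a map to fewer columns cannot increase its number of changes.

\begin{lemma}\label{lem:tournament}
For every plane and every $\tau\in(0,1]$, there are maps $w_J:C_1\to J$, one for each node $J$, with at most $L(2LN_\tau+n)$ changes in total, such that
\[
\mu(a,w_J(a))\ge\max_{b\in J}\mu(a,b)-L\tau\qquad\text{for all $J$ and all $a\in C_1$.}
\]
\end{lemma}

The last fact is purely combinatorial. A \emph{frame} is a product $A_1\times\dots\times A_d$ with $|A_1|=3$ and $|A_i|=2$ for $i\ge2$. Its \emph{central} points are those whose first coordinate is the middle element of $A_1$. A set $S$ \emph{frames} a point $x\notin S$ if $x$ is a central point of a frame contained in $S\cup\{x\}$. A \emph{skeleton} of a set $U$ is a subset $S\subseteq U$ that frames every point of $U\setminus S$.

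\begin{lemma}\label{lem:skeleton}
Every $U\subseteq\{1,\dots,s\}^d$ has a skeleton of size $O(s^{d(1-c)}\log(2s))$, where $c=1/(d\,2^{d-1})$. One can be found in expected time polynomial in $s$.
\end{lemma}

\section{Algorithm Description}

A \emph{$\tau$-query} at $x$ plays $x$ in $\lceil\tau^{-2}\log(2T)\rceil$ fresh rounds and returns the frequency of trade. Set $\eta=1/(16d)$.

The main subroutine, $\Est(C,X,Y,\delta)$, receives a grid $C$, sets $X\subseteq Y\subseteq C$ and a scale $\delta\in(0,1]$. Its task is to estimate $F$ on $X$ within $\eta\delta$ while playing only in $Y$. If $X$ is empty, it returns at once. Otherwise it runs three procedures in rotation, one round at a time, and returns the output $\widehat F$ of the first to finish. The \emph{direct estimator} makes an $\eta\delta$-query at every point of $X$. The other two are as follows.

\paragraph{The Planar Estimator}
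Set $\tau=\eta\delta/(11L)$ and treat each plane separately. For a node $J$ of the row tree, let $A_J$ be the set of columns $a$ such that $(a,b)\in X$ for some $b\in J$. Among all maps $\xi_J:A_J\to J$ with $(a,\xi_J(a))\in Y$ for every $a\in A_J$, choose one with the fewest changes. Such maps exist because $X\subseteq Y$. An optimal one is found greedily, by always choosing a row that stays feasible longest.

For $a\in A_J$, define
\[
\phi_J(a)=\begin{cases}
F(a,\xi_J(a))&\text{if $J$ is the root,}\\
F(a,\xi_J(a))-F(a,\xi_P(a))&\text{if $J$ has parent $P$.}
\end{cases}
\]
This makes sense because $A_J\subseteq A_P$. Summing from the root to the leaf $\{b\}$ gives
\begin{equation}\label{eq:telescope}
F(a,b)=\sum_{J\ni b}\phi_J(a)\qquad\text{for every }(a,b)\in X.
\end{equation}
To \emph{evaluate} $\phi_J(a)$ means to estimate each of its one or two terms by a $\tau$-query.

Divide $A_J$ into \emph{runs}, the maximal sets of consecutive columns on which the rows defining $\phi_J$ are constant. Evaluate $\phi_J$ at both ends of each run, and process the run as a segment by the following rule. If a segment has interior columns and the evaluations at its ends differ by more than $5\tau$, \emph{split} it: evaluate its median column and process the two halves, which share that column. Otherwise, give all its interior columns the evaluation at its left end. Finally, obtain $\widehat F$ by substituting these estimates in \eqref{eq:telescope}.

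\paragraph{The Box Estimator}
Set $\tau=\eta\delta/(3\cdot2^d)$. Number each $C_i$ in increasing order, so that $C$ is identified with a subset of $\{1,\dots,2^{L-1}\}^d$. Call the dyadic subcubes of this index cube \emph{blocks}, and start by processing the whole cube.

To process a block $Q$, take a skeleton of $X\cap Q$ from Lemma~\ref{lem:skeleton} and make a $\tau$-query at each of its points. Each remaining $x\in X\cap Q$ is central in a frame $\{a^-,x_1,a^+\}\times\prod_{i\ge2}\{y_i^-,y_i^+\}$ whose other points were queried. For this frame let
\[
\psi_x(a)=\Pr\bigl(V_1\le a,\ \ y_i^-<V_i\le y_i^+\text{ for all }i\ge2\bigr).
\]
For $a\in\{a^-,x_1,a^+\}$, inclusion--exclusion writes $\psi_x(a)$ as a sum, with signs $\pm1$, of the values of $F$ at the $2^{d-1}$ points of the frame with first coordinate $a$. The answers therefore give estimates $\widetilde\psi_x(a^-)$ and $\widetilde\psi_x(a^+)$.

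If $\widetilde\psi_x(a^+)-\widetilde\psi_x(a^-)>(2^d+1)\tau$ for some $x$, \emph{split} $Q$ and process its $2^d$ sub-blocks. Otherwise, let $\widehat F$ equal the answers on the skeleton. For each remaining $x$, let $\widehat F(x)$ be the value that, together with these answers, makes the signed sum at $x_1$ equal to $\widetilde\psi_x(a^-)$.

\paragraph{Marks and Grids}
For each coordinate $i$ and level $h\ge0$, we keep a set $\cM_{i,h}$ of nonnegative integers called \emph{marks}. Write $\pi_{i,h}(q)=\min\{\alpha_i,q2^{-h}\}$. The marks of level $h-1$ define the grid $C^h=\prod_iC_i^h$ through
\begin{equation}\label{eq:grid}
C_i^h=\bigl\{\pi_{i,h}(l):\ l\in\mathbb Z_{\ge0},\ \ 2q-d-2\le l\le2q\text{ for some }q\in\cM_{i,h-1}\bigr\}.
\end{equation}
For $q>d$, a \emph{test pair} for $(i,h,q)$ is a pair $u,u'\in C^h$ that agree outside coordinate $i$ and satisfy $u_i=\pi_{i,h}(q)$ and $u_i'=\pi_{i,h}(q-d-1)$.

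Algorithm~\ref{alg:main} works in phases, with scales $\eps_j=2^{-j}$. Phase $k$ runs successive elimination on the current grids, from scale $1$ down to scale $\eps_k$, and then adds marks. The coarse stages may play poor actions. We dilute these rounds with plays of an incumbent $\hat x$ from the previous phase, which keeps the average gap small at all times.

\begin{algorithm}[t]
\caption{Elimination on certified grids (stopped after $T$ rounds)}\label{alg:main}
Initialize $\hat x=\mathbf 0$ and $\cM_{i,h}=\{0,\dots,d\}$ for all $i$ and $h$. In phase $k=1,2,\dots$:
\begin{enumerate}[itemsep=2pt,topsep=4pt]
\item Form $C^1,\dots,C^k$ by \eqref{eq:grid}. Set $G_k=C^1\cup\dots\cup C^k$ and $X_{-2}=X_{-1}=X_0=G_k$.
\item In stage $j=0,\dots,k$:
\begin{enumerate}[itemsep=2pt]
\item For $h=1,\dots,k$, call $\Est(C^h,\,X_j\cap C^h,\,X_{j-2}\cap C^h,\,\eps_j)$. Before each round used by these calls, play $\hat x$ for $2^{k-j}$ rounds.
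\item For $x\in X_j$, let $\widehat F(x)$ be its latest estimate and set $F^\pm(x)=\widehat F(x)\pm\eta\eps_j$.
\item Set $X_{j+1}=\{x\in X_j:\ g(x)\widehat F(x)\ge\max_{y\in X_j}g(y)\widehat F(y)-\frac34\eps_j\}$.
\end{enumerate}
\item For all $i$, $1\le h\le k$ and $q>d$, add $q$ to $\cM_{i,h}$ if the grid $C^h$ from step 1 contains a test pair for $(i,h,q)$ with $F^-(u)-F^+(u')\ge\eps_k/4$.
\item Let $\hat x$ be any point of $X_k$.
\end{enumerate}
\end{algorithm}

A completed phase $k$ lasts at least $4^k$ rounds, and its grids have $O(2^k)$ points per coordinate. For fixed $d$, the expected running time is therefore polynomial in $T$.

\section{Algorithm Guarantees}\label{sec:guarantees}

We first bound the cost of one call to \Est. We then show that elimination supplies valid inputs to these calls, and that the grids stay small while approximating the optimum. The regret bound follows by summing over phases.

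\paragraph{Clean Event}
Let $\cE$ be the event that every completed $\tau$-query has error at most $\tau$.

\begin{lemma}\label{lem:clean}
$\Pr(\cE)\ge1-1/(2T)$.
\end{lemma}

The remaining arguments are deterministic and use only the accuracy of the answers. On $\cE$, an interrupted procedure is an initial part of an execution with accurate answers, so our bounds on lengths and gaps also apply to it.

\paragraph{The Cost of Estimation}
Call the input of \Est{} \emph{admissible} if $Y$ contains every $y\in C$ such that $\mu(y)\ge\mu(x)-\delta$ for some $x\in X$.

\begin{lemma}\label{lem:estimate}
On $\cE$, a call to \Est{} with admissible input plays only in $Y$ and returns $\widehat F$ with $|\widehat F-F|\le\eta\delta$ on $X$. The number of rounds it uses is
\[
O\left(\frac{\log T}{\delta^2}\min\Bigl\{n^d,\ \ n^{d-2}(n+N_\delta)L^5,\ \ n^{d(1-c)}N_\delta^{\,c}L^2\Bigr\}\right).
\]
\end{lemma}

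\paragraph{Elimination and Refinement}
In phase $k$, let $\Gamma(x)=\max_{y\in G_k}\mu(y)-\mu(x)$ be the gap relative to the current grids. Note that $\Gamma\le\Delta$.

\begin{lemma}\label{lem:elimination}
On $\cE$, all calls in phase $k$ are admissible, and for $-2\le j\le k+1$,
\begin{equation}\label{eq:sandwich}
\{x\in G_k:\Gamma(x)\le\eps_j\}\ \subseteq\ X_j\ \subseteq\ \{x\in G_k:\Gamma(x)\le2\eps_j\}.
\end{equation}
At the end of the phase, for every $x\in G_k$, the interval $[F^-(x),F^+(x)]$ contains $F(x)$ and has length at most $2\eta\max\{\eps_k,2\Delta(x)\}$.
\end{lemma}

\begin{lemma}\label{lem:grids}
On $\cE$, every grid of phase $k$ has $O(K_{\eps_k})$ points per coordinate, and $G_k$ contains an action with $\Delta\le d\eps_k$.
\end{lemma}

\paragraph{Regret Guarantee}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and let $c=1/(d\,2^{d-1})$. For every distribution, Algorithm~\ref{alg:main} satisfies all of the following bounds, the first and last for finite $K$:
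\begin{align}
\Reg_T&=O\bigl(\sqrt{K^dT}\log T\bigr),\label{eq:a}\\
\Reg_T&=\tO\bigl(\sqrt{K^{d-2}NT}\bigr),\label{eq:b}\\
\Reg_T&=\tO\bigl(K^{(d-2)/3}\,T^{2/3}\bigr),\label{eq:c}\\
\Reg_T&=\tO\Bigl(\sqrt{K^dT}\,\bigl(\min\{N,T^{1/3}\}/K^d\bigr)^{c/2}\Bigr).\label{eq:d}
\end{align}
\end{theorem}

\begin{proof}
Gaps are at most $2$, so the complement of $\cE$ contributes at most $1$ to the regret. Assume that $\cE$ holds.

By Lemmas~\ref{lem:estimate}--\ref{lem:grids}, an action played by \Est{} in stage $j$ of phase $k$ lies in $X_{j-2}$ and has gap at most $8\eps_j+d\eps_k\le(d+8)\eps_j$. The incumbent used in phase $k$ has gap at most $(d+2)\eps_{k-1}$. This is trivial for $k=1$, and for $k>1$ it follows from the same lemmas in phase $k-1$. Each round of \Est{} is preceded by $\eps_j/\eps_k$ plays of the incumbent. Hence every initial segment of phase $k$ has average gap at most $(3d+12)\eps_k$.

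Define the nonincreasing function
\[
\Lambda(\eps)=\min\bigl\{K^d,\ \ K^{d-2}N_\eps\log^5T,\ \ K^{d(1-c)}N_\eps^{\,c}\log^2T\bigr\}.
\]
Fix $\eps\ge1/T$ and consider a phase with $\eps_k\ge\eps$, so that $k=O(\log T)$. By Lemma~\ref{lem:grids}, its grids have $n=O(K_\eps)$. In particular $n=O(K)$, $n=O(N_\eps)$ and $L=O(\log T)$. By Lemma~\ref{lem:estimate}, each of the $k$ calls in stage $j$ uses $O(4^j\Lambda(\eps)\log T)$ rounds. Including the plays of the incumbent, the length of the phase is at most
\[
\sum_{j=0}^k(2^{k-j}+1)\cdot O\bigl(4^j\Lambda(\eps)\log^2T\bigr)=O\bigl(4^k\Lambda(\eps)\log^2T\bigr).
\]
Its total gap is thus $O(2^k\Lambda(\eps)\log^2T)$. These bounds form a geometric series in $k$. The phases with $\eps_k<\eps$ contribute $O(\eps T)$ in total. Therefore
\begin{equation}\label{eq:master}
\Reg_T=O\left(\eps T+\frac{\Lambda(\eps)\log^2T}{\eps}\right)\qquad\text{for every }\eps\ge1/T.
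\end{equation}

The choice $\eps=\sqrt{K^d/T}\log T$ gives \eqref{eq:a}. Using $N_\eps\le N$ and $\eps=\sqrt{K^{d-2}N/T}$ gives \eqref{eq:b}. Using $N_\eps\le1/\eps$ and $\eps=(K^{d-2}/T)^{1/3}$ gives \eqref{eq:c}.

For \eqref{eq:d}, let $\bar N=\min\{N,T^{1/3}\}$ and $\eps=\sqrt{K^{d(1-c)}\bar N^c/T}$. We claim that $N_\eps\le\bar N$. This is clear if $\bar N=N$. Otherwise $K^d\ge N\ge\bar N=T^{1/3}$, so $\eps\ge T^{-1/3}$ and $N_\eps\le1/\eps\le\bar N$. The third term of $\Lambda$ and \eqref{eq:master} now give $\Reg_T=\tO(\sqrt{K^{d(1-c)}\bar N^cT})$, which is \eqref{eq:d}.
\end{proof}

\section{A Tight Lower Bound}

Since $K\le N$, bound \eqref{eq:b} gives regret $\tO(\sqrt{N^{d-1}T})$. This dependence on $N$ cannot be improved, in any market with at least one buyer.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $1\le m\le d$, and let $g$ be as in \eqref{eq:trade}. There is $\kappa_d>0$ with the following property. For all integers $N\ge2d+3$ and $T\ge27^{d-1}$, every algorithm has
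\[
\Reg_T\ge\kappa_d\min\bigl\{\sqrt{N^{d-1}T},\,T^{2/3}\bigr\}
\]
on some distribution with at most $N$ profiles.
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and we outline it here for $d\ge3$. As in Section~\ref{sec:example}, we place $M\approx N/d$ equally spaced profiles on each axis. Then about $M^{d-1}$ grid points on a hyperplane are optimal. An alternative instance adds a little mass at one of these points, which costs at most one more profile. The points are pairwise incomparable, so playing one of them reveals nothing about the others. An action $e$ grid steps above the hyperplane tests up to $(e+1)^{d-1}$ of them at once, but its gap is at least of order $(e/M)^2$. Such group tests are too expensive, and the learner is left with about $M^{d-1}$ separate arms.

Combining Theorem~\ref{thm:lower} with \eqref{eq:b} and \eqref{eq:c} gives the minimax rates.

\begin{corollary}
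Under the assumptions of Theorem~\ref{thm:lower}, the minimax regret over distributions with at most $N$ profiles is $\widetilde\Theta(\sqrt{N^{d-1}T})$ whenever $N^{d-1}\le T^{1/3}$. For $d=2$ it is $\widetilde\Theta(\min\{\sqrt{NT},T^{2/3}\})$, with no upper restriction on $N$.
\end{corollary}

\begin{thebibliography}{99}\small

\bibitem[Bacchiocchi et~al.(2025)]{BCMG25}
F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi, and N.~Gatti.
Regret minimization for piecewise linear rewards: Contracts, auctions, and beyond.
In \emph{EC}, 2025.

\bibitem[Bacchiocchi et~al.(2026)]{BCLM26}
F.~Bacchiocchi, M.~Castiglioni, A.~Lunghi, and A.~Marchesi.
Support-dependent regret rates for profit maximization in multilateral trade.
arXiv:2610.08611, 2026.

\bibitem[Basch et~al.(1999)]{BGH99}
J.~Basch, L.~J. Guibas, and J.~Hershberger.
Data structures for mobile data.
\emph{Journal of Algorithms}, 31(1):1--28, 1999.

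\bibitem[Br\"ustle et~al.(2026)]{BDFL26}
J.~Br\"ustle, S.~Di~Gregorio, F.~Fusco, and S.~Leonardi.
Regret bounds for profit maximization in bilateral trade: Learning the best posted-price mechanism.
arXiv:2611.08173, 2026.

\bibitem[Castiglioni et~al.(2026a)]{CLM26a}
M.~Castiglioni, A.~Lunghi, and A.~Marchesi.
The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms.
arXiv:2602.10868, 2026a.

\bibitem[Castiglioni et~al.(2026b)]{CLM26b}
M.~Castiglioni, A.~Lunghi, and A.~Marchesi.
Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs.
arXiv:2607.20258, 2026b.

\bibitem[Castiglioni et~al.(2026c)]{CLM26c}
M.~Castiglioni, A.~Lunghi, and A.~Marchesi.
Optimal regret for profit maximization in bilateral trade.
arXiv:2611.09558, 2026c.

\bibitem[Cesa-Bianchi et~al.(2019)]{CCP19}
N.~Cesa-Bianchi, T.~Cesari, and V.~Perchet.
Dynamic pricing with finitely many unknown valuations.
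In \emph{ALT}, 2019.

\bibitem[Cesa-Bianchi et~al.(2021)]{CCCFL21}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi.
A regret analysis of bilateral trade.
In \emph{EC}, 2021.

\bibitem[Erd\H{o}s(1964)]{Erd64}
P.~Erd\H{o}s.
On extremal problems of graphs and generalized graphs.
\emph{Israel Journal of Mathematics}, 2:183--190, 1964.

\bibitem[Kane et~al.(2017)]{KLMZ17}
D.~M. Kane, S.~Lovett, S.~Moran, and J.~Zhang.
Active classification with comparison queries.
In \emph{FOCS}, 2017.

\bibitem[Kleinberg and Leighton(2003)]{KL03}
R.~Kleinberg and T.~Leighton.
The value of knowing a demand curve: Bounds on regret for online posted-price auctions.
In \emph{FOCS}, 2003.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem[Lykouris et~al.(2025)]{LNOPZ25}
T.~Lykouris, S.~Nietert, P.~Okoroafor, C.~Podimata, and J.~Zimmert.
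Contextual dynamic pricing with heterogeneous buyers.
In \emph{NeurIPS}, 2025.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Structural Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $p=F(a',b')-F(a',b)-F(a,b')+F(a,b)$. This is the probability that $a<V_1\le a'$, $b<V_2\le b'$, and the other coordinates of $V$ are at most those of the plane. So $p$ is nonnegative and at most the right-hand side of the lemma. Since $g$ has slope $-1$ in each coordinate, the left-hand side equals
\[
g(a',b')\,p-(b'-b)\bigl[F(a',b)-F(a,b)\bigr]-(a'-a)\bigl[F(a,b')-F(a,b)\bigr].
\]
Both brackets are nonnegative and $g\le1$, so this is at most $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tournament}]
For a node $J$ and columns $a<a'$, put
\[
p_J(a,a')=\Pr\bigl(a<V_1\le a',\ \min J<V_2\le\max J\bigr).
\]
Let $\nu(J)$ be the largest number of disjoint intervals $(a,a']$ with $p_J(a,a')\ge\tau$. Nodes on the same level have disjoint ranges $(\min J,\max J]$. The packing bound, applied to each level, gives
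\begin{equation}\label{eq:nu}
\sum_J\nu(J)\le LN_\tau.
\end{equation}

For an internal node $J$, let $D_J(a)=\max_{b\in J^+}\mu(a,b)-\max_{b\in J^-}\mu(a,b)$. Given $a<a'$, let $b'$ maximize $\mu(a',\cdot)$ on $J^+$ and let $b$ maximize $\mu(a,\cdot)$ on $J^-$. Then $D_J(a')\le\mu(a',b')-\mu(a',b)$ and $D_J(a)\ge\mu(a,b')-\mu(a,b)$. By Lemma~\ref{lem:exchange},
\begin{equation}\label{eq:drift}
D_J(a')-D_J(a)\le p_J(a,a').
\end{equation}

Scan the columns in increasing order, and let each internal node point to one of its children. At column $a$, node $J$ points to $J^-$ if $D_J(a)\le0$ and to $J^+$ if $D_J(a)\ge\tau$. Otherwise it keeps its previous pointer, or points to $J^+$ if $a$ is the first column. Let $w_J(a)$ be the row reached by following pointers from $J$. Each step lowers the maximum of $\mu(a,\cdot)$ over the current node by at most $\tau$. This proves the stated inequality.

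Suppose that the pointer of $J$ switches to $J^+$ at column $a'$. Let $a$ be the first column of the preceding maximal stretch on which it pointed to $J^-$. Then $D_J(a)\le0$ and $D_J(a')\ge\tau$, so $p_J(a,a')\ge\tau$ by \eqref{eq:drift}. Different switches give disjoint intervals $(a,a']$. Thus there are at most $\nu(J)$ switches to $J^+$, and at most $2\nu(J)+1$ switches in all.

The map $w_J$ can change only when the pointer of $J$ or of a descendant switches. Each switch therefore accounts for at most $L$ changes. There are fewer than $n$ internal nodes, so \eqref{eq:nu} bounds the total by $L(2LN_\tau+n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skeleton}]
Define frames in every dimension $k\ge1$ in the same way. Let $p_k$ be the largest density of a subset of $\{1,\dots,s\}^k$ containing no frame. Clearly $p_1\le2/s$. For $k\ge2$, take such a set $R$ of density $p_k$, and let $R_t$ be its slice with last coordinate $t$. If $t\ne t'$, then $R_t\cap R_{t'}$ contains no frame of dimension $k-1$. By Cauchy--Schwarz,
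\[
p_k^2\le\frac1{s^2}\sum_{t,t'}\frac{|R_t\cap R_{t'}|}{s^{k-1}}\le\frac1s+p_{k-1}.
\]
Induction gives $p_k\le2s^{-2^{1-k}}$. So a subset of $\{1,\dots,s\}^d$ with no frame has at most $B=2s^{d(1-c)}$ points.

If $|U|\le\lceil4B\rceil$, take $U$ itself as the skeleton. Otherwise, draw a uniformly random subset $S_0\subseteq U$ of size $\lceil4B\rceil$ and a uniformly random $x\in U\setminus S_0$. Conditionally on $R=S_0\cup\{x\}$, the point $x$ is uniform in $R$. The set of points $y\in R$ that are not framed by $R\setminus\{y\}$ contains no frame, since a central point of such a frame would be framed. This set has at most $B$ points, so
\[
\Pr(S_0\text{ does not frame }x)\le B/|R|\le1/4.
\]
By Markov's inequality, with probability at least $1/2$ the set $S_0$ frames at least half of $U\setminus S_0$. Resample until this happens, add $S_0$ to the skeleton, and repeat on the points of $U\setminus S_0$ that it does not frame. The process ends after at most $d\log_2s+1$ repetitions, each adding at most $\lceil4B\rceil$ points. Framing can be checked by enumerating the $s^{O(d)}$ frames.
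\end{proof}

\subsection{Lemmas on the Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
At most $T$ queries are started. Give each its own independent stream of valuations, which does not alter the law of the interaction. The action and accuracy of a query are fixed before its stream is read. By Hoeffding's inequality, its error exceeds $\tau$ with probability at most $2e^{-2\log(2T)}=1/(2T^2)$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
All three procedures play in $Y$ by construction. The call uses at most three times as many rounds as any one of them needs. It is therefore enough to show that each is accurate and meets its own term of the bound. For the direct estimator this is immediate.

\emph{Accuracy of the planar estimator.}
For fixed rows $b\le b'$, the difference $F(a,b')-F(a,b)$ is the probability of an event that grows with $a$. Hence $\phi_J$ is monotone on each run. Evaluations have error at most $2\tau$. If a segment with interior columns is not split, the true values at its ends differ by at most $9\tau$. By monotonicity, all its columns are estimated within $11\tau$. The sum \eqref{eq:telescope} has at most $L$ terms, so the final error is at most $11L\tau=\eta\delta$.

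\emph{Cost of the planar estimator.}
Fix a plane and take the maps $w_J$ of Lemma~\ref{lem:tournament}. If $a\in A_J$, then $(a,b)\in X$ for some $b\in J$, and
\[
\mu(a,w_J(a))\ge\mu(a,b)-L\tau\ge\mu(a,b)-\delta.
\]
By admissibility, $(a,w_J(a))\in Y$. So the restriction of $w_J$ to $A_J$ is a candidate for $\xi_J$, and $\xi_J$ has no more changes than $w_J$. The changes of $\xi_J$ create new runs only for $J$ and its two children. The total number of runs is therefore at most $2n+3L(2LN_\tau+n)$.

Next we count splits, using $p_J$ and $\nu$ from the proof of Lemma~\ref{lem:tournament}. If a segment with ends $a<a'$ is split, then $|\phi_J(a')-\phi_J(a)|>\tau$. If $J$ has parent $P$, both rows defining $\phi_J$ lie in $P$, and so $p_P(a,a')>\tau$. For fixed $J$, the segments at one depth of the recursion, over all runs, give disjoint intervals $(a,a']$. Splits occur at no more than $L$ depths. Thus $J$ has at most $L\nu(P)$ splits. At the root, a split implies $\Pr(a<V_1\le a')>\tau$, so there are at most $LN_\tau$ splits. By \eqref{eq:nu}, the total is at most $2L^2N_\tau+LN_\tau$.

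Each run and each split requires $O(1)$ queries, and there are at most $n^{d-2}$ planes. This makes $O(n^{d-2}(n+N_\tau)L^2)$ queries, each of $O(L^2\delta^{-2}\log T)$ rounds. Since $N_\tau=O(LN_\delta)$, we obtain the second term.

\emph{Accuracy of the box estimator.}
Blocks of side at most $2$ contain no frame and are never split, so the recursion ends. The estimates $\widetilde\psi_x(a^\pm)$ have error at most $2^{d-1}\tau$. In a block that is not split, monotonicity of $\psi_x$ gives
\[
0\le\psi_x(x_1)-\psi_x(a^-)\le\psi_x(a^+)-\psi_x(a^-)\le(2^{d+1}+1)\tau.
\]
The equation defining $\widehat F(x)$ involves $2^d-1$ answers, all with coefficient $\pm1$. Hence
\[
|\widehat F(x)-F(x)|\le(2^{d+1}+1)\tau+(2^d-1)\tau=3\cdot2^d\tau=\eta\delta.
\]
Skeleton points have error at most $\tau$.

\emph{Cost of the box estimator.}
If a block is split, then $\psi_x(a^+)-\psi_x(a^-)>\tau$ for some $x$. The convex hull of its grid points then contains $V$ with probability more than $\tau$. Distinct blocks of the same side have disjoint hulls, so at most $N_\tau$ of them are split. The number of processed blocks of side $s$ is therefore at most
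\[
\min\bigl\{(2n/s)^d,\ 2^dN_\tau\bigr\}\le2^d\,(n/s)^{d(1-c)}N_\tau^{\,c}.
\]
Each uses $O(s^{d(1-c)}L)$ queries, by Lemma~\ref{lem:skeleton}. Summing over the $L$ possible sides gives $O(n^{d(1-c)}N_\tau^{\,c}L^2)$ queries. Here $\tau$ is a constant multiple of $\delta$, so we obtain the third term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elimination}]
For $j\le0$, \eqref{eq:sandwich} holds because $\Gamma\le2$. Suppose that it holds up to some $j$ with $0\le j\le k$. If $x\in X_j$, $y\in G_k$ and $\mu(y)\ge\mu(x)-\eps_j$, then $\Gamma(y)\le3\eps_j\le\eps_{j-2}$, so $y\in X_{j-2}$. Hence the calls of stage $j$ are admissible.

By Lemma~\ref{lem:estimate}, $|g\widehat F-\mu|\le\eps_j/8$ on $X_j$. The set $X_j$ contains a maximizer of $\mu$ on $G_k$. So the estimated gap of each $x\in X_j$ is within $\eps_j/4$ of $\Gamma(x)$. Points with $\Gamma\le\eps_j/2$ are therefore kept, and every kept point has $\Gamma\le\eps_j$. This is \eqref{eq:sandwich} for $j+1$.

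Finally, let $j\le k$ be the last stage with $x\in X_j$. The final interval of $x$ contains $F(x)$ and has length $2\eta\eps_j$. If $j<k$, then $x\notin X_{j+1}$, so $\eps_j<2\Gamma(x)\le2\Delta(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grids}]
\emph{Size.}
Suppose that $q>d$ was added to $\cM_{i,h}$ before phase $k$. The confidence intervals are valid, so its test pair has $F(u)-F(u')\ge\eps_k/4$. In particular $u_i'<u_i\le\alpha_i$, and
\[
\Pr\bigl((q-d-1)2^{-h}<V_i\le q2^{-h}\bigr)\ge\eps_k/4.
\]
For marks in one residue class modulo $d+1$, these intervals are disjoint. The packing bound gives $|\cM_{i,h}|\le(d+1)(1+4K_{\eps_k})$. Each mark contributes at most $d+3$ points to \eqref{eq:grid}.

\emph{Approximation.}
Write $g^\star=g(x^\star)\ge0$, $f=F(x^\star)$ and $q_{i,h}=\lceil2^hx_i^\star\rceil$. Call level $h$ \emph{tracked} if $q_{i,h}\in\cM_{i,h}$ for every $i$. Marks are never removed, so a tracked level stays tracked. We prove by induction that, at the start of phase $k$,
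\begin{equation}\label{eq:track}
\text{there is $h\in\{1,\dots,k\}$ such that level $h-1$ is tracked and }2^{-h}f\le\eps_k.
\end{equation}
For $k=1$ take $h=1$, since $q_{i,0}\in\{0,1\}$.

Assume \eqref{eq:track} for phase $k$. Set $r=2^{-h}$ and $u=(\pi_{i,h}(q_{i,h}))_{i\le d}$. Since $q_{i,h}\in\{2q_{i,h-1}-1,\,2q_{i,h-1}\}$, we have $u\in C^h$. Also $x_i^\star\le u_i\le x_i^\star+r$ for all $i$, so $F(u)\ge f$ and $g(u)\ge g^\star-dr$. If $g(u)\ge0$, then
\[
\mu(u)\ge g(u)f\ge\mu^\star-drf\ge\mu^\star-d\eps_k.
\]
If $g(u)<0$, then $\mu^\star\le drf\le d\eps_k$. In that case the origin, which lies in $G_k$ and has nonnegative reward, has gap at most $d\eps_k$. So \eqref{eq:track} implies the claim of the lemma for phase $k$.

It remains to prove \eqref{eq:track} for phase $k+1$. If $rf\le\eps_k/2$, the same $h$ works. Suppose that $rf>\eps_k/2$. We show that level $h$ is tracked at the end of phase $k$, so that $h+1$ works.

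Fix $i$ and let $q=q_{i,h}$. If $q\le d$, it is marked from the start. Otherwise, obtain $u'$ from $u$ by replacing coordinate $i$ with $(q-d-1)r$. This number is nonnegative and smaller than $x_i^\star-dr$. Since $q-d-1\ge2q_{i,h-1}-d-2$, the point $u'$ lies in $C^h$, and $(u,u')$ is a test pair for $(i,h,q)$. Moreover,
\[
1\ge g(u')\ge g^\star+dr-(d-1)r=g^\star+r.
\]
Let $\sigma=F(u)-F(u')\ge0$. Optimality of $x^\star$ gives $g(u')F(u')\le\mu^\star\le g^\star F(u)$. Therefore
\[
\sigma\ge g(u')\,\sigma\ge\bigl(g(u')-g^\star\bigr)F(u)\ge rF(u)\ge rf>\eps_k/2.
\]
The same quantity controls both gaps:
\[
\Delta(u)\le\bigl(g^\star-g(u)\bigr)F(u)\le drF(u)\le d\sigma,\qquad
\Delta(u')\le g^\star F(u)-g^\star F(u')\le\sigma.
\]
By Lemma~\ref{lem:elimination}, the final intervals at $u$ and $u'$ have length at most $4d\eta\sigma=\sigma/4$. Hence $F^-(u)-F^+(u')\ge\sigma/2>\eps_k/4$, and $q$ is marked.
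\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Two Agents}
We use the one-agent case of \citet[Theorem~7.1]{BCLM26}. It states that, for $g(x)=1-x$, $N\ge4$ and $T\ge1$, every algorithm has regret $\Omega(\min\{\sqrt{NT},T^{2/3}\})$ on some distribution with at most $N$ support points. Add a deterministic coordinate $V_2=m-1\in\{0,1\}$. Then $\mu(x_1,x_2)\le\frac12(1-x_1)\Pr(V_1\le x_1)$, with equality at $x_2=m-1$. The feedback at $(x_1,x_2)$ can be computed from the one-agent feedback at $x_1$. So any two-agent algorithm yields a one-agent algorithm with at most twice its regret, and the claim follows.

\paragraph{The Reference Instance}
Now let $d\ge3$. Set
\[
M=\min\Bigl\{\bigl\lfloor(N-3)/d\bigr\rfloor,\ \bigl\lfloor T^{1/(3d-3)}\bigr\rfloor-1\Bigr\}\ge2,\qquad\rho=\frac1{2dM},
\]
and define
\[
Z=\Bigl\{\rho l:\ l\in\mathbb Z_{\ge0}^d,\ \sum_il_i=M\Bigr\},\qquad W=|Z|=\binom{M+d-1}{d-1}.
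\]
Then $W\ge6$ and $M^{d-1}/(d-1)!\le W\le(M+1)^{d-1}\le T^{1/3}$. In particular $W=\Omega(\min\{N^{d-1},T^{1/3}\})$, so it suffices to prove a lower bound of $\Omega(\sqrt{WT})$.

The reference distribution puts mass $\rho/(2m)$ on each of the points at distance $\rho,2\rho,\dots,M\rho$ from the origin on each coordinate axis. These masses sum to $1/(4m)$. It puts mass $(m-2M\rho)/(2m)\in[1/3,1/2]$ on the origin. The remaining mass, which is at least $1/4$, goes to $\1=(1,\dots,1)$. We use the subscript $0$ for this instance.

For $x\ne\1$, let $l_i(x)=\min\{M,\lfloor x_i/\rho\rfloor\}$ and $e(x)=\sum_il_i(x)-M$. Then
\[
F_0(x)=\frac{m-M\rho+e(x)\rho}{2m}\in\Bigl[\frac13,\frac34\Bigr],\qquad
g(x)\le\frac{m-M\rho-e(x)\rho}{d}.
\]
For $x\in Z$ we have $e(x)=0$, and the second relation is an equality. Also $\mu_0(\1)\le0$. Hence every point of $Z$ is optimal, and
\begin{equation}\label{eq:quadratic}
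\Delta_0(x)\ge\frac{e(x)^2\rho^2}{2md}\ge\frac{e(x)^2}{8d^4M^2}\qquad\text{for all }x\ne\1.
\end{equation}

\paragraph{The Cost of Testing Many Points}
Say that $x$ \emph{tests} $z\in Z$ if $z\preceq x$ and $x\ne\1$. If $x$ tests $\rho l$, then $l(x)-l$ is a nonnegative integer vector with sum $e(x)$. So $x$ tests no point when $e(x)<0$, and at most $(e(x)+1)^{d-1}$ points otherwise. If $e(x)\ge1$, then $e(x)+1\le\min\{2e(x),dM\}$. Using $d\ge3$ and \eqref{eq:quadratic},
\[
(e(x)+1)^{d-1}\le4e(x)^2(dM)^{d-3}\le32\,d^{d+1}M^{d-1}\Delta_0(x)\le\gamma W\Delta_0(x),
\]
where $\gamma=32\,d^{d+1}(d-1)!$. Thus every action $x$ tests at most $1+\gamma W\Delta_0(x)$ points.

Let $T_z$ be the number of rounds whose action tests $z$, and let $R_0$ be the regret on the reference instance. Summing over rounds gives
\[
\frac1W\sum_{z\in Z}\E_0T_z\le\frac TW+\gamma R_0.
\]
If $\gamma R_0\ge T/W$ we are done, because $W^3\le T$ implies $T/W\ge\sqrt{WT}$. Otherwise, fix $z\in Z$ with $\E_0T_z\le2T/W$.

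\paragraph{Change of Measure}
Let $\eps=\frac1{16}\sqrt{W/T}\le\frac1{16}$, and form instance $z$ by moving mass $\eps$ from $\1$ to $z$. Both instances have at most $dM+3\le N$ profiles, and
\[
F_z(x)=F_0(x)+\eps\,\1\{x\text{ tests }z\}.
\]
When $x$ tests $z$, we have $F_z(x)\in[1/3,7/8]$. The relative entropy between the two Bernoulli observations is then at most $\eps^2/\bigl(F_z(x)(1-F_z(x))\bigr)\le10\eps^2$. At all other actions it is zero. By the chain rule, the laws $\mathbb P_0$ and $\mathbb P_z$ of the whole interaction satisfy
\[
\mathrm{KL}(\mathbb P_0,\mathbb P_z)\le10\eps^2\,\E_0T_z\le\frac{20}{256}.
\]
By Pinsker's inequality, their total variation distance is less than $1/4$. Since $0\le T_z\le T$,
\[
\E_zT_z\le\frac{2T}W+\frac T4\le\frac{3T}4.
\]

In instance $z$, the action $z$ earns $\mu_0^\star+\eps g(z)\ge\mu_0^\star+\eps/(2d)$. Any action that does not test $z$ earns at most $\mu_0^\star$. The regret on instance $z$ is therefore at least
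\[
\frac{\eps}{2d}\,(T-\E_zT_z)\ge\frac{\sqrt{WT}}{128\,d},
\]
which completes the proof.\qed

\end{document}
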